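# Root-$n$ Inference on Trimmed Average Quantile Effects for Zero-Inflated Counts When the Zero and Quantile Indices Are Not Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-part quantile regression relates microbiome counts to host features through the average quantile effect (AQE). Its theory requires the positive outcomes to have a density, which excludes counts. We show that covariate-dependent zero inflation can take the place of this density. We work in fixed dimension, with a logistic zero part and a quantile single-index positive part. The links are bounded and of bounded variation, and the index is Lipschitz in the quantile level. The adjusting covariates are continuous and are smoothly trimmed to the interior of their support, and their trimmed density has four derivatives. Suppose that their coefficient vectors in the two parts are bounded away from being parallel. Then the trimmed AQE, at levels bounded away from one, can be estimated at the optimal rate $n^{-1/2}$, uniformly over discrete, continuous and mixed outcomes. The index need not be identified. A corrected estimator is asymptotically normal whenever its variance does not degenerate. Without the angle condition no estimator is uniformly consistent, and without trimming the root-$n$ rate can fail.

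## 1. Introduction

The abundance of a microbial taxon is recorded as a count that is often zero and occasionally very large. Hurdle and zero-inflated regressions describe such data by a probability of zero together with a parametric count distribution (Mullahy, 1986; Lambert, 1992). Their conclusions depend on that distribution, which is difficult to check.

Ling et al. (2022) replaced the parametric distribution by linear quantile regression. Wang and Wang (2025), building on Ma and He (2016), allowed a single-index model whose link and index both change with the quantile level. A copula-based alternative for semicontinuous outcomes is given by Lyu et al. (2026). Because a covariate acts through both parts, its association with the outcome is summarized by the average quantile effect (AQE).

The theory of Wang and Wang assumes a Lipschitz conditional density, continuity of the quantile curve where it leaves zero, and links of smoothness $r>3/2$. None of these describes a count. Even under these assumptions, the rate in their Corollary 1 for averages of fitted quantiles is at best $n^{-r/(2r+1)}$. It is therefore unclear whether the AQE of a count supports standard inference.

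The literature on discrete responses suggests that it does not. For a binary response, quantile coefficients are not regularly root-$n$ estimable, and the maximum score estimator converges at rate $n^{-1/3}$ (Manski, 1985; Chamberlain, 1986; Kim and Pollard, 1990). Smoothed versions also have nonparametric rates (Kordas, 2006; Volgushev, 2013). Jittering and mid-quantiles restore root-$n$ asymptotics by modeling a modified quantile (Machado and Santos Silva, 2005; Geraci and Farcomeni, 2022). Chernozhukov et al. (2020) keep the original quantile and invert bands for distribution functions. We know of no root-$n$ theory for the AQE of a count outside parametric models.

An example shows why the two-part model is different. Suppose that the positive counts depend on the covariates through one index, while the probability of zero also depends on another continuous variable. Subjects with the same index then have different probabilities of zero. Their $\tau$th quantiles are quantiles of one positive distribution at a continuum of levels. Averaging over them gives a smoothly weighted integral of a quantile function, and such integrals are root-$n$ estimable even for discrete laws (Stigler, 1974). The difficulty is that the actual index is unknown, changes with the level and may be unidentified. Moreover, the usual expansion of a regression quantile is unavailable.

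We prove three results, under the assumptions summarized in the abstract and stated in Sections 2.1 and 2.4. First, when the two indices are bounded away from being parallel, the trimmed AQE curve is estimable at rate $n^{-1/2}$, with a finite-sample bound that is uniform over the model. Second, a corrected estimator gives Wald intervals when its variance does not degenerate. Third, lower bounds show that the rate is optimal and that neither the angle condition nor the trimming can be dropped.

The main step is a deterministic inequality: the AQE is Lipschitz with respect to smooth averages of the *integrated* conditional quantile function. Its proof uses the Boolean sum of two operators (Gordon, 1971) and the annihilation of ridge functions by directional operators (Diaconis and Shahshahani, 1984). The estimators use the variational formula for expected shortfall (Rockafellar and Uryasev, 2002; He et al., 2023), balancing weights (Zubizarreta, 2015; Hirshberg and Wager, 2021) and an iterated form of twicing (Newey et al., 2004).

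## 2. Methods

### 2.1 Notations and model

Let $Y\ge0$ be the response and $x=(x_1,z)\in\mathbb R^p$ the covariates, with $p\ge3$ fixed. The adjusting covariates $z$ are continuous, and $x_1$ is the covariate of interest. If $x_1$ is continuous, let $\lambda$ be Lebesgue measure and $\mathbb S=\mathbb R^p$. If $x_1$ is binary, let $\lambda$ be counting measure on $\{0,1\}$ times Lebesgue measure, and $\mathbb S=\{0\}\times\mathbb R^{p-1}$.

Fix $\bar\tau<1$, and write $\tilde x=(1,x)$ and $\gamma=(\gamma_0,\gamma_1,\gamma_z)$. The model of Wang and Wang (2025) is
$$
P(Y>0\mid x)=\pi(\gamma,x)=\frac1{1+e^{-\tilde x^\top\gamma}},\qquad
Q_t(x):=Q_Y(t\mid x,Y>0)=G_t(x^\top\beta_t).\tag{2.1}
$$
We impose it only for $0<t\le\bar\tau$. Quantiles are left-continuous inverses, and $Q_t=0$ for $t\le0$. Then
$$
Q_Y(\tau\mid x)=Q_{\Gamma(\tau;x,\gamma)}(x),\qquad \Gamma(\tau;x,\gamma)=\tau-(1-\tau)e^{-\tilde x^\top\gamma}.\tag{2.2}
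$$

Let $0\le\omega(z)\le1$ be a known trimming weight that vanishes outside a compact set $\mathcal Z$, as in average derivative estimation (Chaudhuri et al., 1997). For two values $u,v$ of $x_1$, the trimmed AQE is
$$
\Delta_\tau=\mathbb E\big[\omega(z)\{Q_Y(\tau\mid u,z)-Q_Y(\tau\mid v,z)\}\big].
$$
Put $m=\omega f_z$, where $f_z$ is the density of $z$. We write $\Delta_\tau=\Delta_\tau(\gamma,m,Q)$. This expression is linear in $m$ and in $Q$.

Throughout, $K\ge1$ and $\alpha\in(0,1]$ are known constants.

**Assumption 1.** For $0<t\le\bar\tau$:

(1.1) $G_t$ takes values in $[0,K]$ and has total variation at most $K$.

(1.2) $\|\beta_t\|=1$, and $t\mapsto\beta_t$ is $K$-Lipschitz.

For large $K$ this covers bounded Lipschitz links, as well as Poisson and negative binomial hurdle models with bounded covariates. It also covers counts obtained by rounding up the response of a model with bounded monotone links and a Lipschitz index. No moment of $Y$ is required.

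We use the following notation.

- $\mathcal N=(\{u,v\}\times\mathcal Z)+\{h\in\mathbb S:\|h\|\le1/K\}$, and $\|\cdot\|_1$ is the norm of $L^1(\mathcal N,\lambda)$.
- $P_\gamma$ is the orthogonal projection on $V_\gamma=\{(0,h):h^\top\gamma_z=0\}$.
- $\mathcal G$ is the class of functions $G(x^\top b)$ with $\|b\|=1$ and $G$ as in (1.1).
- $\mathcal Q(\gamma,\alpha')$ is the class of jointly measurable families $Q'_t(x)=G'_t(x^\top\beta'_t)$ that satisfy Assumption 1, are nondecreasing in $t$ on $\mathcal N$, and have $\|P_\gamma\beta'_t\|\ge\alpha'$ for all $t$.
- $\mathcal M$ is the class of functions of $z$ that vanish outside $\mathcal Z$ and have $C^4$ norm at most $K$.
- $L_t=\int_0^tQ_s\,ds$, and $L'_t$ and $\hat L_t$ are defined in the same way from $Q'$ and $\hat Q$.

### 2.2 Estimation

We first sort subjects by the level at which they are evaluated. For $t<\tau$, the set $E^u_t=\{x:x_1=u,\ \Gamma(\tau;x,\gamma)=t\}$ is a translate of $V_\gamma$. Using Lebesgue measure on it, define
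$$
\mu^u_tf=\frac1{(\tau-t)\|\gamma_z\|}\int_{E^u_t}fm,\qquad \mu_t=\mu_t^u-\mu_t^v,
$$
and let these measures vanish for $t\ge\tau$. Fubini's theorem and the substitution $\tilde x^\top\gamma=\log\{(1-\tau)/(\tau-t)\}$ give
$$
\Delta_\tau(\gamma,m,Q)=\int_0^\tau\mu_tQ_t\,dt.\tag{2.3}
$$

The measure $\mu_t$ is singular, but it can be smoothed without changing the integral of a given ridge function. Let $\xi$ have a fixed $C^\infty$ density $\kappa$ on $\mathbb S$, with $\|\xi\|\le\alpha/(102K)$. Define
$$
T_bf(x)=\mathbb Ef\{x+\xi-(b^\top\xi)d_b\},\qquad d_b=P_\gamma b/\|P_\gamma b\|^2.
$$
These operators commute. Since $b^\top d_b=1$, the operator $T_b$ fixes every function of $x^\top b$.

For $l=1,2,3$, Lemma 1 shows that the measure $\mu_tT_{b_1}\cdots T_{b_l}$ has a smooth $\lambda$-density. Let $\Phi(\gamma,m)$ consist of these densities and their partial derivatives of order at most two in $(t,b_1,\dots,b_l)$. Here $\tau,t\in[0,\bar\tau]$, $\|b_i\|\le1$ and $\|P_\gamma b_i\|\ge\alpha/4$. This family is indexed by finitely many parameters.

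Split the sample into four folds of size $N=\lfloor n/4\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_4$. Put $D=1\{Y>0,\ x\in\mathcal N\}$ and
$$
\ell_t(q)=tq(x)-\{q(x)-Y\}_+ .
$$
Maximizing $\ell_t$ is equivalent to minimizing the check loss. The optimizations over function classes below are carried out to within $1/n$.

*Step 1.* On the first fold, let $\hat\gamma$ be the logistic maximum likelihood estimator over $\{\|\gamma\|\le K,\ \|\gamma_z\|\ge\alpha\}$. Let $\hat m$ minimize $\sup_A|\int_Am'-\mathbb P_1\omega1_A|$ over $m'\in\mathcal M$, where $A$ ranges over intersections of at most three half-spaces. Set
$$
\Phi=\Phi(\hat\gamma,\hat m),\qquad\hat{\mathcal Q}=\mathcal Q(\hat\gamma,\alpha/2),\qquad\mathcal H=\{L'_t-L''_t:\ t\le\bar\tau,\ Q',Q''\in\hat{\mathcal Q}\}.
$$

*Step 2.* Let $\bar a=K(1+e^{K(K+1)})$. On the second fold, using only the $(x_i,D_i)$, choose weights $0\le a_i\le\bar aD_i$ that minimize
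$$
\sup_{\phi\in\Phi,\ h\in\mathcal H}\Big|\mathbb P_2\,a\phi h-\int\phi h\,d\lambda\Big|.\tag{2.4}
$$

*Step 3.* Let $\hat Q$, with index path $\hat\beta$, minimize over $\hat{\mathcal Q}$ the criterion
$$
J(Q')=\sup_{t\le\bar\tau}\Big[\sup_{q\in\mathcal G}\mathbb P_2D\{\ell_t(q)-\ell_t(Q'_t)\}+\sup_{\phi\in\Phi}\big|\mathbb P_2\,a\phi\{\ell_t(Q'_t)-L'_t\}\big|\Big].
$$
The first term is the excess check loss at level $t$. The second ties the levels together.

### 2.3 Construction of the Average Quantile Effect and Its Standard Error

Define $\hat Q_Y$ by inserting $(\hat\gamma,\hat Q)$ in (2.2). The plug-in estimator is
$$
\hat\Delta_\tau=\mathbb P_4\,\omega(z)\{\hat Q_Y(\tau\mid u,z)-\hat Q_Y(\tau\mid v,z)\}.
$$

To obtain a normal limit at a fixed $\tau$, we add two corrections. On a grid of levels with mesh $1/n$, let $\check Q_t$ maximize $\mathbb P_2D\ell_t(q)$ over $\mathcal G$, and extend it as a step function of $t$. Choose weights $a_i$ on the third fold as in (2.4), but with $h$ restricted to $\|h\|_1\le n^{-1/8}$. Let $\hat\chi_t$ be the density of $\mu_t\{I-(I-T_{\hat\beta_t})^3\}$, computed from $(\hat\gamma,\hat m)$. On the third and fourth folds respectively, define
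$$
R=-a\int_0^\tau\frac{d\hat\chi_t(x)}{dt}\{\ell_t(\check Q_t)-\hat L_t(x)\}\,dt,
$$
$$
U=\omega(z)\{\hat Q_Y(\tau\mid u,z)-\hat Q_Y(\tau\mid v,z)\}+\hat g^\top\hat\Sigma^{+}\tilde x\{1(Y>0)-\pi(\hat\gamma,x)\}.
$$
Here $\hat g=\nabla_\gamma\Delta_\tau(\hat\gamma,\hat m,\hat Q)$, and $\hat\Sigma^+$ is the Moore–Penrose inverse of the first-fold estimate of $\Sigma=\mathbb E\{\pi(1-\pi)\tilde x\tilde x^\top\}$. The corrected estimator and its variance estimate are
$$
\tilde\Delta_\tau=\mathbb P_3R+\mathbb P_4U,\qquad\hat\sigma^2=\mathbb P_3R^2+\mathbb P_4(U-\mathbb P_4U)^2.
$$

### 2.4 Assumptions for asymptotic properties

**Assumption 2.**

(2.1) The observations are i.i.d., $\|x\|\le K$, $\|\gamma\|\le K$, and the smallest eigenvalue of $\mathbb E\tilde x\tilde x^\top$ is at least $1/K$.

(2.2) $m\in\mathcal M$.

(2.3) On $\mathcal N$, the covariates have a $\lambda$-density $f_x$ with $1/K\le f_x\le K$.

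This assumption places no condition on the positive outcomes. The number of derivatives does not grow with $p$, and the conditional law of $x_1$ given $z$ need not be smooth.

**Assumption 3.** $\|\gamma_z\|\ge\alpha$, and $\|P_\gamma\beta_t\|\ge\alpha$ for $0<t\le\bar\tau$.

This is the angle condition. It says that the quantile index varies among subjects who share both $x_1$ and the probability of zero. It fails if that probability is constant or if one index drives both parts.

We assume no density for $Y$, no continuity at the change point $\tau=1-\pi(\gamma,x)$, and no margin condition. The links may be constant, in which case $\beta_t$ is unidentified.

### 2.5 Asymptotic properties for estimation

**Theorem 1.** *Under model (2.1) and Assumptions 1–3, there is a constant $C=C(p,K,\alpha,\bar\tau)$ such that, for all $n\ge4$ and $r>0$,*
$$
P\Big\{\sup_{0<\tau\le\bar\tau}|\hat\Delta_\tau-\Delta_\tau|>C\sqrt{\frac{1+r}n}\Big\}\le e^{-r}.
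$$

Thus the trimmed AQE curve has a simultaneous confidence band of width $O(n^{-1/2})$, valid in finite samples over the whole model. The next result gives intervals whose width is estimated from the data.

**Theorem 2.** *Fix $\tau\in(0,\bar\tau]$ and a distribution satisfying model (2.1) and Assumptions 1–3. If $1/\hat\sigma=O_P(1)$, then*
$$
\sqrt N(\tilde\Delta_\tau-\Delta_\tau)/\hat\sigma\ \overset d\to\ N(0,1).
$$
*The condition on $\hat\sigma$ holds whenever $g=\nabla_\gamma\Delta_\tau(\gamma,m,Q)\ne0$.*

For the lower bounds, let $x_1$ be Bernoulli$(1/2)$, let $z$ be independently uniform on $[-1,1]^{p-1}$, and take $(u,v)=(1,0)$. In parts (i) and (ii), $\omega$ is smooth, equals one on $[-\frac12,\frac12]^{p-1}$, and vanishes outside $[-\frac34,\frac34]^{p-1}$. Write $S_k=P(Y>k\mid x,Y>0)$ and $\eta(s)=(1-\tau)(1+e^{-s})$. Risk means expected absolute error for $\Delta_\tau$.

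**Theorem 3.** *Fix $\tau\in(0,\bar\tau]$ and take $K$ large enough. The following hold for all large $n$, even if $\gamma$, the index and the covariate law are known. The constants $c>0$ do not depend on $n$ or $\alpha$.*

*(i) For $0\le\alpha\le1/2$, the minimax risk under Assumptions 1–3 is at least $c\min\{1,(\alpha\sqrt n)^{-1}\}$, already for $Y\in\{0,1,2\}$. In particular, without Assumption 3 no estimator is uniformly consistent. This remains so in the submodel with a constant probability of zero.*

*(ii) Let $s=x_1+z_1$ and $\tilde x^\top\gamma=\gamma_0+\gamma_1s$. Let $Y$ be a count for which every $S_k$ is a continuous nondecreasing function of $s$. Suppose that, for some $k\ge1$ and $s_0\in(-\frac12,0)$,*
$$
S_{k-1}(s_0)>S_k(s_0)=\eta(\gamma_0+\gamma_1s_0)>S_{k+1}(s_0),
$$
*and that $S_k$ is $C^1$ near $s_0$ with $S_k'(s_0)>0$. Then the minimax risk is at least $cn^{-1/3}$ over the laws with continuous nondecreasing survival probabilities within $O(n^{-1/3})$ of these.*

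*(iii) If $\omega\equiv1$, the minimax risk under the remaining assumptions, with $\alpha=1/2$ and $\mathcal N$ replaced by the support of $x$, is at least $c\sqrt{\log n/n}$.*

Part (i) shows that the rate in Theorem 1 is optimal. Part (ii) shows that root-$n$ estimation also fails near ordinary smooth count models, such as a Poisson hurdle model with one shared index. In this sense the root-$n$ rate for counts is produced by the zero inflation.

The proofs are in the Supplementary Materials.

### 2.6 Implementation Details

The estimators use the bounds $K$ and $\alpha$. They involve no shrinking bandwidth, knot selection, jittering or interpolation near the change point. The problems defining $\hat m$ and the weights are convex. Step 3 and the problem defining $\check Q_t$ are not, and we do not claim an efficient algorithm for them. The constant in Theorem 1 is conservative.

## 3. Discussion

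Covariate-dependent zero inflation spreads a single nominal level over an interval of levels of the positive part. When this spread is not determined by the quantile index, the trimmed AQE behaves like an integrated quantile. It then admits root-$n$ inference for the counts that motivated the model.

Several questions remain open. We have not determined the exact dependence of the minimax risk on $\alpha$ as $\alpha\to0$, or the exact rate for the untrimmed AQE. The corrected estimator uses sample splitting, and we make no claim of semiparametric efficiency. A practical implementation and a numerical study are left for future work.

## Supplementary Materials

Constants $C,c>0$ in S1–S4 depend only on $(p,K,\alpha,\bar\tau)$ and the fixed choice of $\kappa$. Measurability is treated by the conventions of van der Vaart and Wellner (1996).

### S1. Deterministic lemmas

**Lemma 1.** *Let $m$ have $C^4$ norm at most $C$ and vanish outside the $1/(2K)$-neighborhood of $\mathcal Z$. Let $\|\gamma\|<3K$, $\|\gamma_z\|>\alpha/4$, $\|b_i\|<2$ and $\|P_\gamma b_i\|>\alpha/8$. For $l=1,2,3$, the measure $\mu_t^uT_{b_1}\cdots T_{b_l}$ has a $\lambda$-density supported in $\mathcal N$. This density and its derivatives of order at most four, in $(\tau,t,\gamma,b_1,\dots,b_l)$ and along $\mathbb S$, are bounded by $C$. The same holds for $v$.*

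*Proof.* In the integral defining $\mu^u_tT_bf$, translate $x$ by $(b^\top\xi)d_b$. This preserves $E^u_t$, because $d_b\in V_\gamma$. Hence $\mu_t^uT_b$ has the density
$$
\phi(y)=\frac1{(\tau-t)\|\gamma_z\|}\int_{E^u_t}m\{x+b^\top(y-x)\,d_b\}\,\kappa(y-x)\,dx,
$$
where $\kappa=0$ off $\mathbb S$. The support of $m$ is bounded, so $\phi$ vanishes unless $\tau-t\ge c$.

Locally, parametrize $E^u_t$ by a base point and an orthonormal frame that are smooth in $(\tau,t,\gamma)$. Differentiation under the integral gives the bounds for $l=1$. Each further operator replaces $\phi(y)$ by $\mathbb E\phi\{y-\xi+(b^\top\xi)d_b\}$, which preserves them up to a constant. Each operator moves mass along $\mathbb S$ by at most $(1+16/\alpha)\|\xi\|\le1/(6K)$, which gives the support. ∎

Define
$$
\delta(Q,Q')=\int_0^{\bar\tau}\|Q_t-Q'_t\|_1\,dt,\qquad
\|L-L'\|_\Phi=\sup_{t\le\bar\tau,\ \phi\in\Phi}\Big|\int\phi(L_t-L'_t)\,d\lambda\Big|,
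$$
and let $\|m\|_*=\sup_A|\int_Am|$, with $A$ as in Step 1.

**Lemma 2.** *Let $\|\gamma\|\le2K$, $\|\gamma_z\|\ge\alpha/2$, $m,m'\in\mathcal M$, $Q,Q'\in\mathcal Q(\gamma,\alpha/4)$ and $\tau\le\bar\tau$. Then:*

*(a) $|\Delta_\tau(\gamma,m,Q-Q')|\le C\min\{\delta(Q,Q'),\ \|L-L'\|_{\Phi(\gamma,m)}\}$.*

*(b) $|\Delta_\tau(\gamma,m-m',Q-Q')|\le C\|m-m'\|_*^{4/7}\,\delta(Q,Q')$.*

*(c) On the ball of radius $c$ about $\gamma$, the first two derivatives of $\Delta_\tau(\cdot,m,Q)$ are bounded by $C$.*

*Proof.* Let $q$ and $q'$ be bounded Borel functions of $x^\top b$ and $x^\top b'$, respectively. Since the operators commute, $(I-T_b)(I-T_{b'})$ annihilates both functions. Hence, pointwise,
$$
q-q'=(T_b+T_{b'}-T_bT_{b'})(q-q').\tag{S.1}
$$
This identity requires no separation between $b$ and $b'$.

(a) Let $\chi_t$ be the density of $\mu_t(T_{\beta_t}+T_{\beta'_t}-T_{\beta_t}T_{\beta'_t})$. It is bounded and Lipschitz in $t$, and $\chi_\tau=0$. Also $L_0=L_0'=0$. By (2.3), (S.1) and integration by parts,
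$$
\Delta_\tau(\gamma,m,Q-Q')=\int_0^\tau\!\!\int\chi_t(Q_t-Q'_t)\,d\lambda\,dt=-\int_0^\tau\!\!\int\frac{d\chi_t}{dt}(L_t-L'_t)\,d\lambda\,dt.
$$
The middle expression gives the first bound. By the chain rule, for almost every $t$ the function $d\chi_t/dt$ is a linear combination of members of $\Phi(\gamma,m)$ whose coefficients have absolute sum at most $C$. This gives the second bound.

(b) Fix $t$, and put $f=Q_t-Q_t'$ and $\epsilon=\|m-m'\|_*$. Let $W$ be the span of $\gamma_z$ and the $z$-parts of $\beta_t$ and $\beta'_t$, so $\dim W\le3$. Let $w$ be the marginal of $m-m'$ on $W$. Its $C^4$ norm is at most $C$, and its integrals over orthants are at most $\epsilon$ in absolute value.

Convolve $w$ with a smooth compactly supported product kernel of order four and bandwidth $h\le1$. The approximation error is at most $Ch^4$. Integrating by parts once in each coordinate bounds the convolution by $C\epsilon h^{-3}$. Thus $\|w\|_\infty\le C\epsilon^{4/7}$.

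Take $m_0\ge0$ as in Lemma 1 and equal to one on the $1/(4K)$-neighborhood of $\mathcal Z$. Its marginal on $W$ is at least $c$ on the projection of $\mathcal Z$. On $\{x_1=u\}$, both $f$ and membership in $E^u_t$ depend only on the projection of $z$ on $W$. Showing the weight function in brackets and using (S.1), we obtain
$$
\begin{aligned}
|\mu^u_t[m-m']f|&\le C\epsilon^{4/7}\mu^u_t[m_0]|f|\\
&\le C\epsilon^{4/7}\mu^u_t[m_0](T_{\beta_t}+T_{\beta'_t}+T_{\beta_t}T_{\beta'_t})|f|\le C\epsilon^{4/7}\|f\|_1 .
\end{aligned}
$$
The same holds for $v$. Integrating over $t$ proves (b).

(c) For $\gamma'$ near $\gamma$, write $\Delta_\tau(\gamma',m,Q)=\int_0^\tau(\mu_tT_{\beta_t})Q_t\,dt$ and differentiate the density by Lemma 1. ∎

### S2. Accuracy of the fit

Call a class *small* if it is uniformly bounded by $C$ and its $L^2$ entropy, under every finitely supported probability measure, is at most $C\epsilon^{-\nu}$ for a fixed $\nu<2$. We use two standard facts about small classes.

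(E1) For independent observations, the supremum of the centered empirical mean is at most $C\sqrt{(1+r)/n}$ with probability at least $1-e^{-r}$. This follows from symmetrization, Dudley's bound and the bounded differences inequality.

(E2) For i.i.d. observations, the expected supremum over members with $Pf^2\le\rho^2$ is at most $C(\rho^{1-\nu/2}n^{-1/2}+\rho^{-\nu}n^{-1})$ (van der Vaart and Wellner, 2011, Theorem 2.1).

A function of bounded variation is a constant plus a signed mixture of indicators of half-lines. So $\mathcal G$ and $\mathcal H$ lie in a multiple of the closed symmetric convex hull of the half-space indicators. They are therefore small (van der Vaart and Wellner, 1996, Theorem 2.6.9). Given the first fold, $\Phi$ is small by Lemma 1. Products and Lipschitz transformations of small classes are small.

Let $F(y\mid x)$ be the distribution function of $Y$ given $x$ and $Y>0$. Let $\bar\ell_t(q)$ be the mean of $\ell_t(q)$ under this law. Then $\bar\ell_t(q)=\int_0^{q(x)}\{t-F(y\mid x)\}\,dy$, and Fubini's theorem gives $\bar\ell_t(Q_t)=L_t$. Hence
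$$
e_t(q):=L_t-\bar\ell_t(q)=\int_{Q_t(x)}^{q(x)}\{F(y\mid x)-t\}\,dy\ \ge0.
$$
Splitting this integral according to whether $|F-t|>h$ gives, for $q\in\mathcal G$ and $h>0$,
$$
\|q-Q_t\|_1\le\frac{C}{h}\,PDe_t(q)+M_t(h),\qquad M_t(h)=\int_{\mathcal N}\int_0^K1\{|F(y\mid x)-t|\le h\}\,dy\,d\lambda.\tag{S.2}
$$
For every outcome distribution, $\int M_t(h)\,dt\le Ch$. This bound replaces a margin condition.

**Lemma 3.** *Let $\epsilon=\sqrt{(1+r)/n}\le c$. With probability at least $1-e^{-r}$, we have $Q\in\hat{\mathcal Q}$ and*
$$
\|\hat\gamma-\gamma\|+\|\hat m-m\|_*+\|\hat L-L\|_\Phi+\delta(\hat Q,Q)^2\le C\epsilon .
$$

*Proof.* We intersect finitely many events, each obtained with $r$ increased by a constant.

By Hoeffding's inequality, the logistic score at $\gamma$ has norm at most $C\epsilon$, and the log-likelihood is strongly concave on $\{\|\gamma'\|\le K\}$. Hence $\|\hat\gamma-\gamma\|\le C\epsilon$, and $Q\in\hat{\mathcal Q}$ by Assumption 3. The sets $A$ form a VC class, so (E1) gives $\|\hat m-m\|_*\le C\epsilon$.

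Condition on the first fold. The weights $D_i/\{\pi(\gamma,x_i)f_x(x_i)\}$ are feasible in (2.4) and make its two terms equal in expectation. By (E1), the minimum in (2.4) is at most $C\epsilon$. Again by (E1), uniformly in $t$, $q\in\mathcal G$ and $\phi\in\Phi$,
$$
|(\mathbb P_2-P)D\ell_t(q)|+|(\mathbb P_2-P)D\bar\ell_t(q)|+|\mathbb P_2\,a\phi\{\ell_t(q)-\bar\ell_t(q)\}|\le C\epsilon.\tag{S.3}
$$
For the last term we also condition on the $(x_i,D_i)$, which determine the weights.

By (S.3), $J(Q)\le C\epsilon$, and therefore $J(\hat Q)\le C\epsilon$. Both terms of $J$ are nonnegative. The first term, together with (S.3), yields
$$
\sup_t\,\{PDe_t(\hat Q_t)+\mathbb P_2De_t(\hat Q_t)\}\le C\epsilon .
$$
Integrating (S.2) over $t$ with $h=\sqrt\epsilon$ gives $\delta(\hat Q,Q)\le C\sqrt\epsilon$.

Next, write
$$
L_t-\hat L_t=e_t(\hat Q_t)+\{\bar\ell_t(\hat Q_t)-\ell_t(\hat Q_t)\}+\{\ell_t(\hat Q_t)-\hat L_t\}.
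$$
Multiply by $a\phi$ and apply $\mathbb P_2$. The first term contributes at most $C\epsilon$ in absolute value, because $e_t\ge0$ and $|a\phi|\le CD$. The second is controlled by (S.3), and the third by $J(\hat Q)$. Finally, $L_t-\hat L_t\in\mathcal H$, so the bound on (2.4) gives $\|\hat L-L\|_\Phi\le C\epsilon$. ∎

### S3. Proof of Theorem 1

The error never exceeds $2K$, so we may assume $\epsilon=\sqrt{(1+r)/n}\le c$. Decompose
$$
\begin{aligned}
\hat\Delta_\tau-\Delta_\tau={}&\{\hat\Delta_\tau-\Delta_\tau(\hat\gamma,m,\hat Q)\}+\Delta_\tau(\hat\gamma,\hat m,\hat Q-Q)\\
&+\Delta_\tau(\hat\gamma,m-\hat m,\hat Q-Q)+\{\Delta_\tau(\hat\gamma,m,Q)-\Delta_\tau(\gamma,m,Q)\}.
\end{aligned}
$$
Given the first two folds, the functions $\omega\hat Q_Y(\tau\mid u,\cdot)$ are bounded and ordered in $\tau$, so they form a small class. The same holds for $v$. By (E1), the first term is at most $C\epsilon$ in absolute value, uniformly in $\tau$.

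By Lemma 3 and parts (a), (b) and (c) of Lemma 2, the other terms are bounded by $C\epsilon$, $C\epsilon^{4/7+1/2}$ and $C\epsilon$, respectively. These bounds are also uniform in $\tau$. Replacing $r$ by $r+\log2$ completes the proof. ∎

### S4. Proof of Theorem 2

Here $\mu_t$ and $T_b$ are computed from $(\hat\gamma,\hat m)$. We work on events whose probability tends to one.

*Step 1: the fitted path approaches a valid path.* Let $\mathcal B$ be the set of $K$-Lipschitz unit paths $\beta^*$ with two properties. First, $\|P_\gamma\beta^*_t\|\ge\alpha/2$ for all $t$. Second, for almost every $t$, $Q_t$ agrees $\lambda$-almost everywhere on $\mathcal N$ with a bounded Borel function $Q^*_t$ of $x^\top\beta^*_t$.

Consider deterministic sequences $\gamma^j\to\gamma$ and $Q^j\in\mathcal Q(\gamma^j,\alpha/2)$ with $\delta(Q^j,Q)\to0$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\beta^j\to\beta^*$ uniformly and $\|Q^j_t-Q_t\|_1\to0$ for almost every $t$.

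Fix such a $t$, and apply Helly's theorem to the two monotone parts of $G_t^j$. A subsequence of $Q^j_t$ then converges to a function of $x^\top\beta^*_t$ outside countably many hyperplanes. These hyperplanes are $\lambda$-null, since the $z$-part of $\beta^*_t$ is nonzero. Thus $\beta^*\in\mathcal B$, and the uniform distance from $\beta^j$ to $\mathcal B$ tends to zero.

By Lemma 3, we can therefore choose $\beta^*\in\mathcal B$, depending on the data, with $\|\hat\beta-\beta^*\|_\infty=o_P(1)$.

*Step 2: linearization.* We show that
$$
\Delta_\tau(\hat\gamma,m,Q-\hat Q)=-\int_0^\tau\!\!\int\frac{d\hat\chi_t}{dt}(L_t-\hat L_t)\,d\lambda\,dt+o_P(n^{-1/2}).\tag{S.4}
$$
By Lemma 2(b), we may replace $m$ by $\hat m$. By (S.1) and Lemma 1, $\mu_tQ_t=\mu_tQ^*_t$ for almost every $t$.

Write $T^*=T_{\beta^*_t}$ and $\hat T=T_{\hat\beta_t}$. Since $T^*Q^*_t=Q^*_t$ and $\hat T\hat Q_t=\hat Q_t$, commutativity gives
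$$
(I-\hat T)^3(Q^*_t-\hat Q_t)=(T^*-\hat T)^2(I-\hat T)(Q^*_t-\hat Q_t).
$$
Let $\psi(t,b,b')$ be the density of $\mu_t(T_b-T_{b'})^2(I-T_{b'})$. After integration by parts, the remainder in (S.4) equals
$$
-\int_0^\tau\!\!\int\frac{d}{dt}\psi(t,\beta^*_t,\hat\beta_t)\,(L_t-\hat L_t)\,d\lambda\,dt.\tag{S.5}
$$

By Lemma 1, the density of $\mu_t(T_b-T_{b'})$ has Lipschitz constant $O(\|b-b'\|)$ along $\mathbb S$. The displacements defining $T_b$ and $T_{b'}$ differ by $O(\|b-b'\|)$. Hence $\psi=O(\|b-b'\|^2)$, and its gradient in $(t,b,b')$ vanishes when $b=b'$. For $b$ near $b'$, it follows that
$$
\nabla\psi(t,b,b')=\int_0^1\nabla_b\nabla\psi\{t,b'+s(b-b'),b'\}\,(b-b')\,ds .
$$
These second derivatives are bounded linear combinations of members of $\Phi$. Both paths are $K$-Lipschitz, so (S.5) is at most $C\|\hat\beta-\beta^*\|_\infty\|\hat L-L\|_\Phi=o_P(n^{-1/2})$ in absolute value. This proves (S.4).

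*Step 3: the excess loss of $\check Q_t$.* By definition,
$$
PDe_t(\check Q_t)\le(\mathbb P_2-P)D\{\ell_t(\check Q_t)-\ell_t(Q_t)\}+C/n.\tag{S.6}
$$
By (E1), $\sqrt n\,PDe_t(\check Q_t)$ has second moment at most $C$. Since $\int M_t(h)\,dt\le Ch$, for almost every $t$ we have $M_t(h)\downarrow0$ as $h\downarrow0$.

For such $t$, (S.2) gives $\|\check Q_t-Q_t\|_1=o_P(1)$. By (E2), the right side of (S.6) is then $o_P(n^{-1/2})$. Uniform integrability and dominated convergence in $t$ yield
$$
\mathbb E\int_0^\tau PDe_t(\check Q_t)\,dt=o(n^{-1/2}).\tag{S.7}
$$

*Step 4: the conditional mean.* Let $\mathcal F$ be generated by the first two folds and by the $(x_i,D_i)$ of the third. On the third fold,
$$
\bar R:=\mathbb E(R\mid\mathcal F)=-a\int_0^\tau\frac{d\hat\chi_t}{dt}\{L_t-\hat L_t-e_t(\check Q_t)\}\,dt .
$$
Comparison with the feasible weights in the proof of Lemma 3, together with (E2), shows that the minimized imbalance on this fold is $o_P(n^{-1/2})$. This bound applies to $h=L_t-\hat L_t$, because $\sup_t\|L_t-\hat L_t\|_1=O_P(n^{-1/4})$. By (S.4), (S.7) and Markov's inequality,
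$$
\mathbb P_3\bar R=\Delta_\tau(\hat\gamma,m,Q-\hat Q)+o_P(n^{-1/2}).
$$
Moreover, $\bar R$ is bounded and $|\bar R|\le CD\int_0^\tau\{|L_t-\hat L_t|+e_t(\check Q_t)\}\,dt$. Hence $\mathbb P_3\bar R^2=o_P(1)$.

On a fixed ball about $\gamma$, the difference $\Delta_\tau(\cdot,\hat m,\hat Q)-\Delta_\tau(\cdot,m,Q)$ tends to zero uniformly in probability. This follows from Lemma 2(a), and from Lemma 2(b) with $Q'=0$. Both functions have bounded second derivatives by Lemma 2(c), so $\hat g\to g$ in probability.

Expanding the mean of the logistic score now gives
$$
\mathbb E(U\mid\mathcal F)=\Delta_\tau(\hat\gamma,m,\hat Q)+g^\top(\gamma-\hat\gamma)+o_P(n^{-1/2}).
$$
Adding the two conditional means and applying Lemma 2(c), we obtain
$$
\mathbb E(\tilde\Delta_\tau\mid\mathcal F)=\Delta_\tau+o_P(n^{-1/2}).
$$

*Step 5: the limit.* Given $\mathcal F$, the variable $\sqrt N\{\tilde\Delta_\tau-\mathbb E(\tilde\Delta_\tau\mid\mathcal F)\}$ is a sum of independent centered terms bounded by $C/\sqrt N$. Let $\sigma_n^2$ be its conditional variance.

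Chebyshev's inequality and $\mathbb P_3\bar R^2=o_P(1)$ give $\hat\sigma^2-\sigma_n^2=o_P(1)$. By the Berry–Esseen theorem, the conditional Kolmogorov distance from the standardized sum to $N(0,1)$ is at most $C/(\sigma_n\sqrt N)$. This proves the limit when $1/\hat\sigma=O_P(1)$.

Finally, conditioning on $x$ in the fourth fold gives $\sigma_n^2\ge g^\top\Sigma^{-1}g+o_P(1)$, which proves the last assertion. ∎

### S5. Proof of Theorem 3

For a count, $Q_Y(\tau\mid x)>k$ if and only if $P(Y>k\mid x)>1-\tau$. Hence
$$
Q_Y(\tau\mid x)=\sum_{k\ge0}1\{S_k>\eta(\tilde x^\top\gamma)\}.\tag{S.8}
$$
We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two sample laws have bounded Kullback–Leibler divergence, every estimator has, at one of them, risk at least a constant times the difference of their targets.

In (i) and (iii), take $Y\in\{0,1,2\}$ and fix $\gamma_0$ with $\eta(\gamma_0-3)<1$. The function $S_1$ will be monotone in one index and will stay in a compact subinterval of $(0,1)$. The links $1+1\{S_1>1-t\}$ then satisfy Assumption 1. The divergence between two such sample laws is at most $Cn$ times the squared $L^2$ distance between their functions $S_1$.

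(i) Let $s=x_1+z_1$, and take
$$
\tilde x^\top\gamma=\gamma_0+s+2\alpha z_2,\qquad S_1=\eta\{\gamma_0+(1-\epsilon)s\}.
$$
Then $\|\gamma_z\|\ge1$ and $\|P_\gamma\beta_t\|=\sqrt2\,\alpha/\sqrt{1+4\alpha^2}\ge\alpha$. Since $\eta$ is decreasing, (S.8) gives
$$
\Delta_\tau=\int m(z)\,1\{-\epsilon(1+z_1)<2\alpha z_2\le-\epsilon z_1\}\,dz .
$$
This vanishes at $\epsilon=0$. For $\epsilon>0$, the indicator equals one when $-\frac12\le z_1\le0$ and $-\min\{\frac12,\epsilon/(4\alpha)\}<z_2\le0$. Hence $\Delta_\tau\ge c\min(1,\epsilon/\alpha)$. The divergence from the law with $\epsilon=0$ is at most $Cn\epsilon^2$, and we take $\epsilon=n^{-1/2}$.

For a constant probability of zero, take $\tilde x^\top\gamma=\gamma_0$ and $S_1=\eta(\gamma_0-\epsilon s)$. This gives the same formula with $\alpha=0$.

(ii) Let $\epsilon=n^{-1/3}$, and replace $S_k$ by
$$
S_k^\pm(s)=S_k(s)\pm\tfrac12S_k'(s_0)(\epsilon-|s-s_0|)_+ .
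$$
For large $n$, both functions are nondecreasing. Where they differ from $S_k$, they stay a fixed distance from $S_{k-1}$ and $S_{k+1}$. They therefore define two valid laws, with sample divergence at most $Cn\epsilon^3=C$.

We have $S_k^+\ge S_k^-$ everywhere, and $S_k^+>\eta(\gamma_0+\gamma_1s)>S_k^-$ for $|s-s_0|\le c\epsilon$. Subjects with $x_1=1$ have $s\ge0$ and are unaffected. By (S.8), the two targets differ by at least $c\epsilon$.

(iii) Let $s=x_1+z_1+z_2+2$ and $\tilde x^\top\gamma=\gamma_0+z_1-z_2$, so that $\|P_\gamma\beta_t\|=\sqrt{2/3}$. Compare $S_1=\eta(\gamma_0)$ with
$$
S_1=\eta\{\gamma_0-h(s)\},\qquad h(s)=\epsilon\{1/\max(s,\sqrt\epsilon)-1\}_+ .
$$
Subjects with $x_1=1$ have $s\ge1$ and are unaffected. Given $x_1=0$, the pair $(s,z_1-z_2)$ has constant density on $\{|z_1-z_2|\le s\le1\}$. The quantile changes exactly when $-h(s)<z_1-z_2\le0$, and $h(s)\le s$ for $s\ge\sqrt\epsilon$.

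The targets therefore differ by at least $c\int_{\sqrt\epsilon}^1h(s)\,ds\ge c\epsilon\log(1/\epsilon)$. The sample divergence is at most $Cn\int_0^1sh(s)^2\,ds\le Cn\epsilon^2\log(1/\epsilon)$. Taking $\epsilon=(n\log n)^{-1/2}$ completes the proof. ∎

## References

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32, 189–218.

Chaudhuri, P., K. Doksum, and A. Samarov (1997). On average derivative quantile regression. *Ann. Statist.* 25, 715–744.

Chernozhukov, V., I. Fernández-Val, B. Melly, and K. Wüthrich (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *J. Amer. Statist. Assoc.* 115, 123–137.

Diaconis, P. and M. Shahshahani (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* 5, 175–191.

Geraci, M. and A. Farcomeni (2022). Mid-quantile regression for discrete responses. *Stat. Methods Med. Res.* 31, 821–838.

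Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.* 8, 158–177.

He, X., K. M. Tan, and W.-X. Zhou (2023). Robust estimation and inference for expected shortfall regression with many regressors. *J. R. Stat. Soc. B* 85, 1223–1246.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Kordas, G. (2006). Smoothed binary regression quantiles. *J. Appl. Econometrics* 21, 387–407.

Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. *Technometrics* 34, 1–14.

Ling, W., B. Cheng, Y. Wei, J. Z. Willey, and Y. K. Cheung (2022). Statistical inference in quantile regression for zero-inflated outcomes. *Statist. Sinica* 32, 1411–1433.

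Lyu, G., M. Belalia, and A. Hussein (2026). Semiparametric copula-based quantile regression for semicontinuous outcomes with application to healthcare data. arXiv:2603.14129.

Ma, S. and X. He (2016). Inference for single-index quantile regression models with profile optimization. *Ann. Statist.* 44, 1234–1268.

Machado, J. A. F. and J. M. C. Santos Silva (2005). Quantiles for counts. *J. Amer. Statist. Assoc.* 100, 1226–1237.

Manski, C. F. (1985). Semiparametric analysis of discrete response. *J. Econometrics* 27, 313–333.

Mullahy, J. (1986). Specification and testing of some modified count data models. *J. Econometrics* 33, 341–365.

Newey, W. K., F. Hsieh, and J. M. Robins (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72, 947–962.

Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26, 1443–1471.

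Stigler, S. M. (1974). Linear functions of order statistics with smooth weight functions. *Ann. Statist.* 2, 676–693.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and J. A. Wellner (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* 5, 192–203.

Volgushev, S. (2013). Smoothed quantile regression processes for binary response models. arXiv:1302.5644.

Wang, Z. and T. Wang (2025). A semiparametric quantile single-index model for zero-inflated outcomes. arXiv:2503.21924.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110, 910–922.
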